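# Sharp Limits of Kernel Models for No-Regret Pricing in Electric Ride-Hailing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be guaranteed to a Stackelberg leader that observes only its realized cost and models this cost with a kernel. We study the electric ride-hailing market of Maddux et al. with $d\ge3$ districts, unknown district revenues, and a fleet limit that starts to bind inside the price range. For every bounded kernel, their reproducing kernel Hilbert space (RKHS) assumption fails for almost every revenue vector. If a small uniform model error $\epsilon$ is allowed, the least RKHS norm needed is $\Theta(\log(1/\epsilon))$ for $d=3$ and $\Theta(\epsilon^{-(d-3)/2})$ for $d\ge4$, and their regret bound is at least linear in the horizon $T$. We then optimize over all kernels, model errors and algorithms. For equal fleets that serve every district, and feedback errors between $T^{-O(1)}$ and $T^{-1/d}$, the best regret guarantee valid for all bounded costs in the model is $T^{1-1/d+o(1)}$. This loss comes from the model: a leader that knows the whole market except for the revenues has regret $O(1+T\eta)$ under feedback errors of size $\eta$.

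## I. Introduction

Operators of transport and energy systems use prices to influence agents whose objectives they cannot inspect. In electric ride-hailing, an authority can vary charging prices across districts to move competing fleets toward a desired distribution. This is a Stackelberg game in which the authority leads and the companies settle near a Nash equilibrium.

Maddux, Maljkovic, Geroliminis and Kamgarpour [1] showed how the leader can learn from its realized cost alone. Following [2], [3], they assume that the equilibrium cost lies in an RKHS, and they absorb the followers' errors into the enlarged confidence bands of [4]. For kernels with small information gain, their regret bound is of order $\sqrt T$ up to logarithms. However, the equilibrium cost has a kink where a company runs out of vehicles, and the position of this kink is unknown. This paper determines how far the guarantee can be pushed on such markets by a better kernel or a better algorithm.

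Existing results leave this question open. Maran and Szepesvári [5] improve the misspecification term of [4] for a class of stationary kernels. Schölpple and Steinwart [6] show that no bounded kernel has an RKHS containing all Lipschitz functions in dimension three or more, but our costs form only a $d$-parameter family. Mean-square lower bounds for linear approximation of ridge functions [7]–[10] are closer to our setting. They do not give the sharp uniform trade-off or a minimax regret. Zhao et al. [11] construct Stackelberg games that are intrinsically hard to learn, whereas the markets below are easy.

We consider markets in which a fleet limit starts to bind inside the price range, and make three contributions.

- For $d\ge3$, we find the sharp trade-off between RKHS norm and model error over all bounded kernels. The same quantity bounds the maximal width of the confidence band from below after any amount of data. Hence the regret bound of [1] is inapplicable or vacuous. For $d=2$, exact kernels exist, but each gives a superlinear bound.
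- For $d\ge3$, equal fleets that serve every district, and polynomially accurate followers, we show that the best guarantee over all kernel models and all algorithms is $T^{1-1/d+o(1)}$.
- We show that a leader that knows everything except the revenues pays only a constant beyond a term proportional to the followers' errors.

The lower bounds concern what kernel assumptions can guarantee. They do not say that the algorithm of [1] performs badly on a particular market.

*Notation:* We write $y=(y',y_d)$ and $s_+=\max\{s,0\}$. The vector of ones is $\mathbf 1$ and the last unit vector is $e_d$. Logarithms and exponentials of vectors act entrywise. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed market data and parameter sets. They do not depend on the kernel model, the data or $T$, unless stated.

## II. Problem setup

### A. Stackelberg game

In round $t$, the leader announces $\pi^t\in\Pi$. The followers play a concave, strongly monotone game with Nash equilibrium $x^*(\pi^t)$. We denote the leader's cost at this equilibrium by $J(\pi^t)$.

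In [1], an inner loop of $K$ steps approximates $x^*(\pi^t)$ with mean-square error $O(K^{-c})$, and the cost is Lipschitz in the followers' action. The leader therefore pays and observes
$$J(\pi^t)+e^t,\qquad \mathbb E[(e^t)^2\mid \text{past},\pi^t]\le\eta^2, \tag{1}$$
with $\eta\asymp K^{-c/2}$. The choice $K\asymp T^{1/c}$ of [1] gives $\eta\asymp T^{-1/2}$. The regret is
$$R^T=\sum_{t=1}^T\big(J(\pi^t)+e^t-\inf_\Pi J\big).$$

### B. Kernel models

**Definition 1.** A *kernel model* $(k,B,\epsilon)$ consists of a positive semi-definite kernel on $\Pi$ with $k(\pi,\pi)\le1$, and numbers $B,\epsilon\ge0$. It *covers* $J$ if some $g$ in the RKHS $\mathcal H_k$ satisfies $\|g\|_k\le B$ and $\|g-J\|_\infty\le\epsilon$.

Assumption 5 of [1] is the case $\epsilon=0$. We do not require $k$ to be continuous or stationary.

For a regularization parameter $\sigma>0$ and prices $\pi^1,\dots,\pi^t$, let $\sigma^t(\pi)$ be the Gaussian process posterior standard deviation. By the Woodbury identity, it is the norm of evaluation at $\pi$ when $\mathcal H_k$ carries the Hilbert norm
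$$\|g\|_t^2=\|g\|_k^2+\sigma^{-2}\sum_{j\le t}g(\pi^j)^2 .$$
The maximum information gain $\gamma^T$ is the supremum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ prices.

The algorithm of [1], [4] uses a confidence band of half-width $(\beta^t+\epsilon\sqrt t/\sigma)\,\sigma^t(\pi)$, where $\beta^t\ge B$. Its regret bound contains the term
$$\mathcal U^T=2\sqrt{(2\sigma^2+1)\gamma^T}\,\big(\beta^T\sqrt T+\epsilon T/\sigma\big). \tag{2}$$
In [1], $\epsilon$ accounts for the bias of the inner loop. Any model error has to be added to it.

## III. Hard example: Ride-hailing markets

There are $N\ge1$ companies and $d\ge2$ districts. Prices lie in $\Pi=[\pi_{\min},\pi_{\max}]^d$, with $\pi_{\min}>0$. Company $i$ chooses $x_i\ge0$ with $\mathbf 1^\top x_i\le M_i$. We take the district caps of [1] to be at least $M_i$, so they play no role. The utilities are
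$$U_i=\sum_{m=1}^d\Big(\frac{W_m}{Y_m}-\pi_m\Big)x_{i,m},\qquad Y_m=\Delta_m+\sum_jx_{j,m},$$
with $W_m,\Delta_m>0$. For a target distribution $\xi^*$, the equilibrium cost is
$$J_w(\pi)=\Big\|\frac{\sum_ix_i^*(\pi)}{\mathbf 1^\top\sum_ix_i^*(\pi)}-\xi^*\Big\|^2\in[0,2].$$
Only $w=\log W$ is unknown. It ranges over a closed cube $\Theta\subset\mathbb R^d$ of arbitrarily small positive side. Let $M=\min_iM_i$.

To describe the equilibrium, define for $x>-\Delta_m/N$
$$r_m(x)=\log\frac{(N-1)x+\Delta_m}{(Nx+\Delta_m)^2}.$$
Put $A_1=\frac{N-1}{(N-1)x+\Delta_m}$ and $A_2=\frac N{Nx+\Delta_m}$, so that $0\le A_1<A_2$. Then $r_m'=A_1-2A_2<0$ and $r_m''=2A_2^2-A_1^2>0$. Hence $f_m=r_m^{-1}$ is analytic on $\mathbb R$, with $f_m'<0<f_m''$. Set
$$f(y)=(f_m(y_m))_{m\le d},\qquad F=\mathbf 1^\top f,\qquad \Phi=\|f/F-\xi^*\|^2 .$$
Suppose that no constraint binds. The first-order conditions then show that every company plays $f(\log\pi-w)$, and the cost is $\Phi(\log\pi-w)$.

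**Assumption 1.** For all $w\in\Theta$, we have $\pi_{\max}<\min_mW_m/\Delta_m$ and
$$F(\mathbf 1\log\pi_{\max}-w)<M<F(\mathbf 1\log\pi_{\min}-w).$$

Thus an empty district is always profitable, and the fleet limits are slack at the highest prices but not all slack at the lowest. Assumption 1 is in force throughout. The next assumption is used only for the lower bound in Theorem 2.

**Assumption 2.** All fleets have size $M$, and for all $w\in\Theta$,
$$\pi_{\max}+\tfrac d{NM}\max_mW_m<\min_mW_m/\Delta_m .$$

We first show that the cost has few kinks.

**Lemma 1.** The function $(\pi,w)\mapsto J_w(\pi)$ is Lipschitz on $\Pi\times\Theta$. Along every axis-parallel segment, its second derivative exists and is $O(1)$ outside $O(1)$ exceptional points.

*Proof.* The Jacobian of the pseudogradient has one block per district. With $s=(x_{i,m}/Y_m)_i$, the quadratic form of block $m$ is
$$\frac{W_m}{Y_m^2}\big(\|z\|^2+(\mathbf 1^\top z-s^\top z)^2-(s^\top z)^2\big)\ge\frac{W_m}{Y_m^2}(1-\|s\|^2)\|z\|^2\gtrsim\|z\|^2 .$$
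So the game is uniformly strongly monotone, and $x^*$ is Lipschitz in $(\pi,w)$. Total deployment is positive by Assumption 1, and hence bounded away from zero.

The equilibrium conditions are semialgebraic in $(x,\pi,W)$. Members of a semialgebraic family of subsets of the line have boundedly many components [12]. Each segment therefore splits into $O(1)$ intervals on which the active constraints are fixed. On such an interval, the pseudogradient is orthogonal to a fixed face of the joint action set. The implicit function theorem on that face bounds two derivatives of $x^*$. ∎

Since the cost is bounded, and smooth near the equilibria, (1) holds in this market with $\eta\lesssim K^{-c/2}$.

Next we describe the kink. On the bounded convex open set
$$\mathcal O=\Big\{y': f_m(y_m)>0\text{ for }m<d,\ \sum_{m<d}f_m(y_m)<M\Big\},$$
define
$$\varphi(y')=r_d\Big(M-\sum_{m<d}f_m(y_m)\Big),\qquad p(y)=\varphi(y')-y_d .$$
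The function $\varphi$ is smooth near $\overline{\mathcal O}$. Its Hessian is uniformly positive definite because $r_d'<0<r_d''$ and $f_m''>0$. The function $p$ has the sign of $F-M$. Let $\Sigma=\{y:y'\in\mathcal O,\ p(y)=0\}$, and write $\mathcal J(u,w)=J_w(e^u)$.

**Lemma 2.**

1. Near every $(u,w)\in\log\Pi\times\Theta$ with $u-w\in\Sigma$, there are smooth $\mathcal J^0$ and $a$ such that
$$\mathcal J(u,w)=\mathcal J^0(u,w)+a(u,w)\,p(u-w)_+ . \tag{3}$$
2. If $E\subseteq\Theta$ has positive measure, there is such a point $(u^0,w^0)$ in the interior of $\log\Pi\times\Theta$, with $a(u^0,w^0)\ne0$, such that every neighborhood of $w^0$ meets $E$ in positive measure.
3. Under Assumption 2, (3) holds on all of $\log\Pi\times\Theta$, with $\mathcal J^0,a\in C_c^\infty$ and $a$ supported in $\{(u-w)'\in\mathcal O\}$.

*Proof.* We start with part 1). Suppose that $j$ companies have fleet size $M$. For small $\mu$, give them the multiplier $\mu_i=N\mu/j$, and give the others $\mu_i=0$. Put
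$$\bar x=f(\log(\pi+\mu\mathbf 1)-w),\quad Y_m=N\bar x_m+\Delta_m,\quad x_{i,m}=\bar x_m-(\mu_i-\mu)\frac{Y_m^2}{W_m}.$$
Then $\sum_ix_i=N\bar x$, and the marginal revenue $W_m(Y_m-x_{i,m})/Y_m^2$ equals $\pi_m+\mu_i$. Each of the smallest companies deploys
$$\mathbf 1^\top\bar x-(N/j-1)\,\mu\sum_mY_m^2/W_m .$$
At $\mu=0$, this equals $F(u-w)$ and has negative derivative in $\mu$. Setting it equal to $M$ therefore defines a smooth function $\mu(u,w)$, which is $p(u-w)$ times a smooth positive factor.

With $\mu_+$ in place of $\mu$, the profile satisfies the equilibrium conditions, because all other constraints remain slack nearby. Thus $\mathcal J=\Phi(\log(\pi+\mu_+\mathbf 1)-w)$. Taylor's formula in $\mu$ gives (3). For $y=u-w\in\Sigma$, the coefficient $a$ is a positive multiple of
$$\sum_m\partial_m\Phi(y)\,e^{-y_m-w_m}. \tag{4}$$

For part 2), almost every point of $E$ is interior to $\Theta$ and has the required neighborhood property. Take such a point $w^1$. Assumption 1 gives $y\in\Sigma$ with $y+w^1$ interior to $\log\Pi$. Moving $y$ slightly along $\Sigma$, we can ensure that $\xi=f(y)/M$ differs from $\xi^*$. We have
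$$\partial_m\Phi(y)=\tfrac2Mf_m'(y_m)\big(\xi_m-\xi_m^*-\langle\xi,\xi-\xi^*\rangle\big).$$
These cannot all vanish, since $\xi-\xi^*$ is nonzero and sums to zero. So (4) is a nonzero analytic function of $w$, and its zero set is null. Choose $w^0\in E$ near $w^1$ outside both null sets, and let $u^0=y+w^0$.

For part 3), we have $j=N$. If $F(u-w)\le M$, take $\mu=0$. Otherwise let $\mu>0$ solve $\mathbf 1^\top\bar x=M$. Then some $\bar x_m\ge M/d$, which gives $\mu\le W_me^{r_m(\bar x_m)}\le dW_m/(NM)$. By Assumption 2, all entries of $\bar x$ are positive. So the profile above is the equilibrium everywhere, and $\mathcal J$ is smooth wherever $u-w\notin\Sigma$. A partition of unity completes the proof. ∎

## IV. Limits of learning with a kernel

Both lower bounds use signed densities that detect the kink and nearly annihilate smooth functions. Fix $(u^0,w^0)$ as in Lemma 2, and an integer $n\ge d$. Choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=\operatorname{sign}a(u^0,w^0)$ and with vanishing moments of orders below $n$. Then $\psi=\zeta''$ also has these vanishing moments, and $\int\psi(s)s_+\,ds=\zeta(0)$.

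Let $\chi$ be a smooth probability density supported in a small neighborhood of $(u^0-w^0)'$. Define
$$\nu_\lambda(y)=\chi(y')\,\lambda\,\psi(\lambda p(y)),\qquad\text{so that }\|\nu_\lambda\|_1=\|\psi\|_1 .$$

**Lemma 3.**

1. Suppose that $G=G^0+\tilde a\,p_+$ on $\{y'\in\operatorname{supp}\chi,\ |p|\le1/\lambda\}$, where $G^0$ and $\tilde a$ have $C^2$ norm $O(1)$ and $\zeta(0)\tilde a\gtrsim1$. Then $\int\nu_\lambda G\gtrsim1/\lambda$ for large $\lambda$.
2. For every finite set $\mathcal D$ of powers of two, $\tau=\sum_{\lambda\in\mathcal D}\lambda^{(d-1)/2}\nu_\lambda$ satisfies $\|\hat\tau\|_\infty\lesssim1$.

*Proof.* Use the coordinates $(y',s)$ with $s=p(y)$, which preserve volume. For fixed $y'$, the function $G$ is an affine function of $s$ plus $\tilde a|_{s=0}\,s_++O(s^2)$. Integration against $\lambda\psi(\lambda s)$ gives $\zeta(0)\tilde a|_{s=0}/\lambda+O(\lambda^{-2})$. This proves part 1).

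In the same coordinates,
$$\hat\nu_\lambda(\omega)=\hat\psi(-\omega_d/\lambda)\int\chi(y')e^{-i\langle\omega,(y',\varphi(y'))\rangle}dy' .$$
A smooth, compactly supported density on a hypersurface with nonzero Gaussian curvature has Fourier transform $O(\|\omega\|^{-(d-1)/2})$ [13, Ch. VIII, §3.1]. With $z=|\omega_d|/\lambda$, we obtain
$$\lambda^{(d-1)/2}|\hat\nu_\lambda(\omega)|\lesssim\min\{z^{-(d-1)/2},z^{n-(d-1)/2}\}.$$
The sum of these bounds over powers of two is $O(1)$. ∎

### A. Confidence bands

Define
$$\Lambda_2(\epsilon)=\epsilon^{1/3},\qquad\Lambda_3(\epsilon)=\log(1/\epsilon),\qquad\Lambda_d(\epsilon)=\epsilon^{-(d-3)/2}\quad(d\ge4).$$

**Theorem 1.** Let Assumption 1 hold, and let $E\subseteq\Theta$ have positive measure. There is $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$.

1. If $(k,B,\epsilon)$ covers $J_w$ for all $w\in E$, then for all $\sigma>0$, all $t\ge0$ and all prices $\pi^1,\dots,\pi^t$,
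$$\sup_{\pi\in\Pi}\Big(B+\frac{\epsilon\sqrt t}\sigma\Big)\sigma^t(\pi)\gtrsim\Lambda_d(\epsilon). \tag{5}$$
In particular, $B\gtrsim\Lambda_d(\epsilon)$.
2. For $d\ge3$, some model $(k,B,\epsilon)$ with $B\lesssim\Lambda_d(\epsilon)$ covers $J_w$ for all $w\in\Theta$. For $d=2$, some model $(k,B,0)$ does so.

The left side of (5) is at most the largest half-width of the band in [1]. For $d\ge3$, the right side does not decrease with more data, and it grows as the model becomes more accurate. Once $\epsilon$ is small, the band at some price is always wider than the entire range of the cost.

*Proof.* We start with part 1). By Lemma 1, we can choose a measurable map $w\mapsto g_w$ on $E$ with finitely many values, such that $\|g_w\|_k\le B$ and $\|g_w-J_w\|_\infty\le2\epsilon$. For $u\in\log\Pi$, let $\alpha_u\in(\mathcal H_k,\|\cdot\|_t)$ represent evaluation at the point nearest to $e^u$ in a fine finite grid. Then
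$$\|\alpha_u\|_t\le\sup\sigma^t,\qquad|\langle\alpha_u,g_w\rangle_t-\mathcal J(u,w)|\le3\epsilon .$$
Set $\alpha_u=0$ outside $\log\Pi$.

Let $h=\epsilon^{2/3}$, and let $V$ be a small fixed neighborhood of $w^0$. Translation is continuous in $L^1$, so
$$E_h=\{w\in E\cap V:w\pm he_d\in E\}$$
has measure $\gtrsim1$ for small $\epsilon$. On this set, define
$$Dg_w=g_w-\tfrac12(g_{w+he_d}+g_{w-he_d}),$$
and define $DJ_w$ in the same way.

We first show that the data add little to the norm of $Dg_w$. Fix $\pi$. By Lemma 1, $DJ_w(\pi)$ is $O(h)$, and it is $O(h^2)$ outside a set of $w$ of measure $O(h)$. Its squared integral is therefore $O(h^3)=O(\epsilon^2)$. The same holds for $Dg_w(\pi)$. Summing over the $t$ prices gives
$$\int_{E_h}\|Dg_w\|_t^2\,dw\lesssim B^2+\epsilon^2t/\sigma^2. \tag{6}$$

Next we show that $Dg_w$ still contains the kink. Let $\mathcal D$ consist of the powers of two in $[2/h,\kappa/\epsilon]$, where $\kappa$ is a small constant. In $y\mapsto DJ_w(e^{w+y})$, the two shifted terms have their kinks at $p(y)=\pm h$. They are thus uniformly smooth where $|p|\le h/2$. For $\lambda\in\mathcal D$ and $w\in E_h$, Lemma 3.1 gives a constant $c_1>0$ such that
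$$\int\nu_\lambda(u-w)\langle\alpha_u,Dg_w\rangle_t\,du\ge\frac{c_1}\lambda-6\epsilon\|\psi\|_1\gtrsim\frac1\lambda .$$
With $\tau$ as in Lemma 3.2, it follows that
$$S:=\int_{E_h}\!\int\tau(u-w)\langle\alpha_u,Dg_w\rangle_t\,du\,dw\gtrsim\sum_{\lambda\in\mathcal D}\lambda^{(d-3)/2}\asymp\Lambda_d(\epsilon).$$
On the other hand, Plancherel's theorem for vector-valued functions and (6) give
$$S\le\|\hat\tau\|_\infty\Big(\int\|\alpha_u\|_t^2du\Big)^{1/2}\Big(\int_{E_h}\|Dg_w\|_t^2dw\Big)^{1/2}\lesssim\Big(B+\frac{\epsilon\sqrt t}\sigma\Big)\sup\sigma^t .$$
This proves (5).

We now prove part 2). Identify $\Pi$ with $[0,1]^d$. Let $I_\ell$ be multilinear interpolation on the grid of mesh $2^{-\ell}$, with nodal hat functions $H_{\ell j}$, and let $I_{-1}=0$. Write
$$(I_\ell-I_{\ell-1})J_w=2^{-\ell}\sum_j\theta^w_{\ell j}H_{\ell j}.$$
For $\ell\ge1$, interpolate one coordinate at a time. This expresses $2^{-\ell}\theta^w_{\ell j}$ as a bounded combination of axis-parallel second differences at neighboring nodes. By Lemma 1, the absolute second differences along each grid line sum to $O(2^{-\ell})$. Hence
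$$\|\theta^w_\ell\|_\infty\lesssim1,\qquad\|\theta^w_\ell\|_2^2\lesssim2^{\ell(d-1)},\qquad\|J_w-I_LJ_w\|_\infty\lesssim2^{-L}. \tag{7}$$

Put $\varrho_\ell=2^{\ell(d-3)/2}$ and $Z=\sum_{\ell\le L}\varrho_\ell$, and define
$$k(\pi,\pi')=Z^{-1}\sum_{\ell\le L}\varrho_\ell\sum_jH_{\ell j}(\pi)H_{\ell j}(\pi').$$
The hats of each level are nonnegative and sum to one, so $k(\pi,\pi)\le1$. Moreover,
$$\|I_LJ_w\|_k^2\le Z\sum_{\ell\le L}4^{-\ell}\|\theta^w_\ell\|_2^2/\varrho_\ell\lesssim Z^2 .$$
For $d\ge3$, take $2^{-L}$ to be a small multiple of $\epsilon$, so that $Z\asymp\Lambda_d(\epsilon)$. For $d=2$, the series for $Z$ converges, and we take $L=\infty$. ∎

**Corollary 1.** Let Assumption 1 hold, and let $E$ and $\epsilon_0$ be as in Theorem 1.

1. If $d\ge3$, then for every bounded kernel, $J_w\notin\mathcal H_k$ for almost every $w\in\Theta$.
2. If $d\ge3$, every model with $0<\epsilon\le\epsilon_0$ that covers $J_w$ for all $w\in E$ has $\mathcal U^T\gtrsim T\Lambda_d(\epsilon)$. The model and $\sigma$ may depend on $T$.
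3. If $d=2$ and a fixed model $(k,B,0)$ covers $J_w$ for all $w\in E$, then $\gamma^T=\Omega(T^{2/3})$ for fixed $\sigma$. With the choice of $\beta^T$ in [1], $\mathcal U^T=\Omega(T^{7/6})$. Here the constants may depend on $B$ and $\sigma$.

*Proof.* RKHS balls are closed under pointwise limits, so $\{w:\|J_w\|_k\le B\}$ is closed. If this set had positive measure, Theorem 1 would give $B\gtrsim\Lambda_d(\epsilon)$ for all small $\epsilon$. That is impossible for $d\ge3$. A union over integers $B$ proves part 1).

Choose prices successively with $\sigma^{t-1}(\pi^t)\ge\frac12\sup\sigma^{t-1}$. Expanding the determinant in $\gamma^T$ gives $\sum_t\log(1+\sigma^{-2}\sigma^{t-1}(\pi^t)^2)\le2\gamma^T$. Also, $x\le(\sigma^2+\frac12)\log(1+x/\sigma^2)$ on $[0,1]$. Since posterior variances decrease,
$$\sqrt T\,\sup\sigma^T\le2\sqrt{(2\sigma^2+1)\gamma^T}.$$
Together with (2) and (5), this proves part 2).

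For part 3), apply (5) with $\epsilon=T^{-1/2}$ to get $\sup\sigma^T=\Omega(T^{-1/6})$. The last display then bounds $\gamma^T$ from below. Finally, $\beta^T=\Omega(\sqrt{\gamma^{T-1}})$ in [1]. ∎

The closest earlier bounds are for ReLU ridge functions, whose mean-square $n$-widths are at least of order $n^{-3/(2d)}$ [9], [10]. These already point to three as the critical dimension. Since an RKHS ball has width $O(B/\sqrt n)$, they yield $B\gtrsim\epsilon^{-(d-3)/3}$ for that family. Theorem 1 obtains the sharp exponent $(d-3)/2$ and the sharp logarithm at $d=3$, and it survives conditioning on arbitrary data. Its proof combines duality for approximate factorization norms [14] with the curvature estimate behind the critical Bochner–Riesz index [13].

### B. The best kernel and the best algorithm

Corollary 1 concerns the bound (2), and other algorithms, such as that of [5], have better bounds. We now allow any algorithm.

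Let $\mathcal R^T$ be the infimum of worst-case expected regret over all randomized leaders and all kernel models that cover $\{J_w:w\in\Theta\}$. The worst case is over all costs $J:\Pi\to[-2,2]$ covered by the chosen model, and all errors satisfying (1). Both the leader and the model may depend on $T$ and $\eta$.

**Theorem 2.** Let $d\ge3$, and let Assumptions 1 and 2 hold. Fix $A\ge1$ and $\delta>0$. For all large $T$ and all $\eta\in[T^{-A},T^{-1/d}]$,
$$T^{1-1/d-\delta}\lesssim\mathcal R^T\lesssim T^{1-1/d}\log^3T,$$
where the lower constant may depend on $A$ and $\delta$.

The range of $\eta$ includes the inner-loop length of [1]. So no kernel model for these markets supports a $\sqrt T$ guarantee. The lower bound holds because signed averages of market costs form narrow wells. The upper bound uses a sparse random kernel, built only to show that the exponent is exact.

*Proof of the lower bound.* Apply Lemma 2 with $E=\Theta$, and construct $\nu_\lambda$ with $n>A/\delta$. For $z$ in a small fixed cube around $u^0$, define
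$$\mathcal I_z(u)=\int\nu_\lambda(y)\,\mathcal J(u,z-y)\,dy .$$
We claim that, for large $\lambda$ and all $u\in\log\Pi$,
$$\mathcal I_z(z)\gtrsim1/\lambda,\qquad|\mathcal I_z(u)|\lesssim(\lambda\|u-z\|)^{-n}\quad\text{if }\lambda\|u-z\|\ge4. \tag{8}$$
The first inequality is Lemma 3.1. For the second, let $v=u-z$ and write $y=(y',\varphi(y')-s)$. By Lemma 2.3 and the vanishing moments of $\psi$, the smooth part $\mathcal J^0$ contributes $O(\lambda^{-n})$. The kink contributes $\int\lambda\psi(\lambda s)Q(s)\,ds$, where
$$Q(s)=\int\Gamma(y',s)\,(s+q(y'))_+\,dy',\qquad q(y')=\varphi(y'+v')-\varphi(y')-v_d .$$
Here $\Gamma=\chi(y')\,a(u,z-y)$ is uniformly smooth, with compact support in $\{y'\in\mathcal O,\ y'+v'\in\mathcal O\}$. By the vanishing moments, it suffices to show that $|Q^{(n)}(s)|\lesssim\|v\|^{-n}$ for $|s|\le1/\lambda$. Let $L_\varphi$ be the Lipschitz constant of $\varphi$.

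Suppose first that $\|v'\|\le\|v\|/(2L_\varphi+2)$. Then $|q|\ge\|v\|/2>|s|$, so $s+q$ has constant sign and $Q^{(n)}=O(1)$.

Otherwise $\|v'\|\asymp\|v\|$. Let $\partial$ denote differentiation in $y'$ along $v'/\|v'\|$. Uniform convexity of $\varphi$ gives $\partial q\gtrsim\|v\|$, and all derivatives of $\partial q$ are $O(\|v\|)$. Hence $1/\partial q$ and all its derivatives are $O(\|v\|^{-1})$. Integration by parts gives
$$Q'(s)=\int\big(\partial_s\Gamma-\partial(\Gamma/\partial q)\big)(s+q)_+\,dy' .$$
This integral has the same form as $Q$, and each iteration costs a factor $O(\|v\|^{-1})$. This proves (8).

Now let $\lambda=T^{1/d+\delta}$. Choose $2T$ points $z$ whose surrounding balls of radius $\asymp T^{-1/d}$ are disjoint. The covered costs with values in $[-2,2]$ form a symmetric convex set containing every $J_w$. Therefore $-\mathcal I_z(\log\pi)/\|\psi\|_1$ is a uniform limit of such costs. Since $\delta n>A$, (8) gives, for each $z$, a covered cost $J^z$ such that $\inf J^z\le-c_2/\lambda$ and $|J^z(\pi)|\le\eta$ whenever $\log\pi$ lies outside the ball around $z$. Here $c_2>0$ is a constant.

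Let $e^t=-J^z(\pi^t)$ if $|J^z(\pi^t)|\le\eta$, and $e^t=0$ otherwise. This feedback arises in a game satisfying Assumptions 1–4 of [1]. Take one follower with $x\in[-1,1]$ and utility $-x^2/2$, the leader cost $J^z(\pi)+x$, and an inner loop that returns $e^t$.

Every summand of the regret is nonnegative, and the leader observes zero until it enters the ball around $z$. Fix its random seed. On the all-zero history it visits at most $T$ of the $2T$ balls. So for at least half of the points $z$, its regret is at least $c_2T/\lambda$. Averaging over $z$ and the seed proves the lower bound. ∎

*Proof of the upper bound.* Choose $2^L\asymp T^{1/d}$. We compress the coefficients in (7) with the count sketch [16], averaged over tables as in [17].

At level $\ell\le L$, take $n_\ell=2^{L-\ell}$ tables, each with $n_\ell2^{\ell(d-1)}$ buckets. In each table, assign every node of level $\ell$ an independent uniform bucket and an independent random sign. Since $d\ge3$, the total number of buckets is
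$$P=\sum_{\ell\le L}4^L2^{\ell(d-3)}\lesssim T^{1-1/d}\log T .$$
For $b\in\mathbb R^P$, let $\theta_{\ell j}(b)$ be the average, over the $n_\ell$ tables, of the sign of node $j$ times the entry of $b$ at its bucket. Then
$$g_b=\sum_{\ell\le L}2^{-\ell}\sum_j\theta_{\ell j}(b)H_{\ell j}$$
is linear in $b$ and is $O(\|b\|_\infty\log T)$-Lipschitz.

Let $b^w$ store in each bucket the signed sum of the coefficients $\theta^w_{\ell j}$ assigned to it. By (7), each entry of $b^w$ is a sum of independent centered terms of size $O(1)$ and total variance $O(1)$. The same is true of $n_\ell(\theta_{\ell j}(b^w)-\theta^w_{\ell j})$, conditionally on the buckets and signs of node $j$.

Apply Bernstein's inequality, with a union bound over buckets, nodes and a $2^{-L}$-net of $\Theta$. It gives an assignment for which all these sums are $O(\log T)$. Fix this assignment, and replace each $b^w$ by its value at the nearest net point. For all $w\in\Theta$,
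$$\|b^w\|_\infty\lesssim\log T,\qquad\|g_{b^w}-J_w\|_\infty\lesssim2^{-L}\log^2T .$$

Next we make $b$ observable. Choose distinct prices $\pi_0,\pi_1,\dots,\pi_P$ within distance $2^{-L}$ of one another. Call every price other than $\pi_1,\dots,\pi_P$ *ordinary*. Define $G_b=g_b$ at ordinary prices, and
$$G_b(\pi_j)=g_b(\pi_0)+2^{-L}(\log T)\,b_j,\qquad1\le j\le P .$$
Then $\|G_{b^w}-J_w\|_\infty\le\epsilon$ for some $\epsilon\asymp2^{-L}\log^2T$. The functions $G_b$ form a finite-dimensional space of bounded functions. This space is the RKHS of a kernel with $k(\pi,\pi)\le1$. For large enough $B$, the model $(k,B,\epsilon)$ covers every $J_w$.

It remains to describe the leader. Let $J$ be any covered cost with values in $[-2,2]$, so that $\|J-G_b\|_\infty\le\epsilon$ for some $b$. The leader repeats each chosen price $O(\log T)$ times and takes the median. By Chebyshev's and Azuma's inequalities, all medians are accurate to $2\eta$ with probability at least $1-1/T$. We work on this event.

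The leader first tries $\pi_0,\dots,\pi_P$, which costs $O(P\log T)$. The differences of the medians give an estimate $\hat b$ with
$$\|\hat b-b\|_\infty\lesssim\frac{\epsilon+\eta}{2^{-L}\log T}\lesssim\log T .$$
At ordinary prices, $J-g_{\hat b}$ is thus within $\epsilon$ of an $O(\log^2T)$-Lipschitz function. The leader therefore has an interval containing $J(\pi)$, of length $O(\epsilon+\rho\log^2T)$, where $\rho$ is the distance from $\pi$ to the ordinary prices already tried. At the remaining prices, it has intervals of length $4\eta$.

From then on, it follows the optimistic rule of Piyavskii and Shubert [18]: it picks a price whose lower endpoint is within $1/T$ of the infimum. The suboptimality of this price is at most its interval length plus $1/T$.

Ordinary prices chosen with $\rho\ge r$ are $r$-separated, so there are $O(r^{-d})$ of them. Hence the distances $\rho$ sum to $O(T^{1-1/d})$. Including the repetitions, the errors $e^t$ and the failure event,
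$$\mathbb E R^T\lesssim P\log T+T^{1-1/d}\log^3T+T(\epsilon+\eta)\lesssim T^{1-1/d}\log^3T. \qquad∎$$

Synthesizing bumps from flat kinks by Radon inversion is known from the study of ReLU networks [15]. Estimate (8) is a version for curved kinks that are available only in a small cone of directions. The lower bound uses only symmetry and convexity of the model. It therefore also holds if the RKHS ball is replaced by a ball of any other norm.

### C. Learning without a kernel

The wells $J^z$ belong to the model, but they are not costs of any market. A leader that uses the form of the market need not search for them.

**Theorem 3.** Let Assumption 1 hold, and let the leader know all market data except $w\in\Theta$. Under feedback (1), it can achieve $\mathbb ER^T\lesssim1+T\eta$.

For fixed $d$, this is $O(\sqrt T)$ when $K\asymp T^{1/c}$, and it is bounded when $K\asymp T^{2/c}$. We do not quantify how the constant depends on $d$. Identifying an analytic family from finitely many experiments is a classical idea [19]. The work here is to show that the scalar cost determines $w$ stably.

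*Proof.* We first show that $\Phi(y+v)=\Phi(y)$ cannot hold on a nonempty open subset of $\mathcal C\cap(\mathcal C-v)$, where $\mathcal C=\{F>0\}$ and $v\ne0$. This intersection is connected, because it is closed under decreasing coordinates. By analyticity, the identity would hold on all of it.

If $\mathcal C-v\not\subseteq\mathcal C$, then $\mathcal C-v$ contains a point with $F=0$. Since it is open, it contains such a point with $f\ne0$. Near that point, $\Phi$ is unbounded while $\Phi(\cdot+v)$ is bounded, a contradiction. By symmetry, $\mathcal C=\mathcal C-v$. Then $\{F=0\}$ contains three collinear points, contradicting the strict convexity of $F$.

By Assumption 1, there is an open ball of log-prices on which $\mathcal J(u,w)=\Phi(u-w)$ for all $w\in\Theta$. Let $u^1,u^2,\dots$ be dense in this ball. We claim that, for some $n$,
$$\|w-\tilde w\|\le n\max_{j\le n}|\mathcal J(u^j,w)-\mathcal J(u^j,\tilde w)|\quad\text{for all }w,\tilde w\in\Theta. \tag{9}$$
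Otherwise take a violating pair for each $n$. Pass to a subsequence on which both points and their normalized difference converge. If the two limits differ, $\Phi$ is invariant under a nonzero translation on an open set. If they agree, a directional derivative of $\Phi$ vanishes on a ball, which gives the same conclusion. Both cases were excluded above.

The leader tries these $n$ prices once each and selects $\hat w\in\Theta$ with the smallest maximal residual. By (9), $\|\hat w-w\|\le2n\max_{j\le n}|e^j|$, so $\mathbb E\|\hat w-w\|\lesssim\eta$. It then plays a minimizer of $J_{\hat w}$. By Lemma 1, each remaining round has expected regret $O(\eta)$. ∎

## V. Pricing in three districts: Worked example

Consider three companies with fleet size $6$, prices in $[0.1,5]^3$, and $\Delta=(0.1,0.3,0.5)$. Let $\Theta$ be a small cube around $\log(30,45,60)$, and let $\xi^*$ be any target.

We check the assumptions at the center of $\Theta$. All inequalities are strict, so they persist nearby.

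- For $N=3$ and $x>0$, we have $e^{r_m(x)}<2/(9x)$. At the highest prices, this gives $F<2\cdot135/45=6$.
- At the lowest prices, district 1 alone attracts more than $6$ vehicles per company, since $30\cdot12.1/18.1^2>0.1$.
- We have $\pi_{\max}+d\max_mW_m/(NM)=15<120=\min_mW_m/\Delta_m$.

So both assumptions hold. With the inner-loop length of [1], the results are as follows.

| Leader's model | Guarantee |
|---|---|
| Exact RKHS assumption, any bounded kernel | Fails for almost every $w$ |
| Any kernel with small model error $\epsilon$, bound (2) | $\Omega(T\log(1/\epsilon))$ |
| Best kernel model and best algorithm | $T^{2/3+o(1)}$ |
| Known market with unknown revenues | $O(\sqrt T)$ |

The two-district experiment in [1] does not satisfy Assumption 1, because a fleet limit binds there at every price. Our results make no claim about that instance.

## VI. Conclusion

We studied kernel models for ride-hailing markets with at least three districts, unknown revenues, and a fleet limit that starts to bind inside the price range. The resulting curved kink rules out the exact RKHS assumption for almost every revenue vector, and it prevents the standard confidence band from shrinking uniformly. For equal fleets that serve every district and polynomially accurate followers, it fixes the best kernel-based regret exponent at $1-1/d$. A better exponent requires a model that is not a norm ball, and the parametric form of the market is one such model. It remains open whether the lower bound of Theorem 2 extends to unequal fleets, and whether Theorem 3 extends to unknown fleet sizes.
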